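# Event-based rigid formation control can converge to an unstable incorrect shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed event-based formation controller of Sun, Liu, Huang, Yu and Anderson has a local convergence guarantee. This paper asks whether that guarantee can be enlarged by discarding unstable equilibria, as is done for the continuous gradient law, and shows that in general it cannot. We construct one very large minimally rigid graph. For every sufficiently small triggering threshold common to all agents, we find an infinitesimally rigid planar target, depending on the threshold, and an open set of initial positions on which the two laws disagree. The gradient law attains the desired distances from almost every point of this set. The event-based law converges exponentially from every point of it to an incorrect strict saddle. Along these solutions the Lyapunov function strictly decreases and the inter-event times have a positive lower bound.

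## I. Introduction

Distance-based formation control steers a group of agents to a prescribed shape by descending a potential built from inter-agent distance errors [1], [2]. This potential also has incorrect equilibria, so the basic convergence results are local. The usual way to go further is to prove that incorrect equilibria are unstable, and to conclude that almost no trajectory reaches them. Instability of incorrect equilibria has been studied for triangles [3], for degenerate configurations [4] and for triangulated formations [5]. The same route has recently been followed for a controller with auxiliary states [6].

Sun, Liu, Huang, Yu and Anderson [7] proposed an event-based version of the gradient law. Each agent holds its velocity until its own gradient has changed by a prescribed fraction $\sigma$. Their Theorems 3 and 5 give local exponential convergence, and their Remark 1 attributes the locality to the incorrect equilibria of the potential. The known difficulties with triggers of this type concern Zeno behavior and short inter-event times [8], [9]. When these are absent, one might expect a small $\sigma$ to preserve the avoidance of unstable equilibria, since every velocity is then within relative error $\sigma$ of its ideal value.

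The closest results come from optimization. Many first-order methods avoid strict saddles from almost every initial point [10], and this has been extended to a state-dependent line search [11]. Gradient descent can send an open set to a strict saddle, but only for exceptional step sizes [11, Remarks 6 and 12]. An asynchronous method designed to escape saddles is given in [12]. It is also known that asynchronous updating can change the stability of a linear system [13], [14], and that oscillations can be stabilizing [15]. We borrow these last two ideas. In those works the timing or the oscillation is supplied externally, whereas here the formation and its triggers must produce it.

In this paper we show that the controller of [7] can converge to a strict saddle from an open set of initial positions, however small $\sigma$ is. From almost every point of that set, the continuous law attains the desired distances. We are not aware of an earlier example of this kind for a relative trigger with strict Lyapunov descent. The example is planar. Its graph is very large but independent of $\sigma$, while two of its desired distances are of order $\sqrt\sigma$.

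Section II gives the background and states the problem. Section III studies a reduced model in which events stabilize a saddle. Section IV builds a formation from this model, and Section V analyzes its triggering behavior and proves the main theorem. Section VI concludes.

## II. Preliminaries

### A. Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The standard basis of $\mathbb R^2$ is $\mathbf e_1,\mathbf e_2$, and $\mathbf 1$ is a vector of ones. For $x\in\mathbb R^{2n}$, the block belonging to agent $i$ is $x_i\in\mathbb R^2$. A function is *antiperiodic* if $f(t+1)=-f(t)$.

### B. Basic concepts on rigidity and gradient systems

Consider a connected graph $\mathcal G$ with $n$ vertices, positions $p_i\in\mathbb R^2$ and desired distances $d_{ij}$. With sums taken over edges, define

$$e_{ij}=\|p_i-p_j\|^2-d_{ij}^2,\qquad V=\tfrac14\sum e_{ij}^2,\qquad g=\nabla V .$$

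Then $g_i=\sum_j e_{ij}(p_i-p_j)$, and

$$x^T\nabla^2V(p)\,x=\sum\Big[2\big((p_i-p_j)^T(x_i-x_j)\big)^2+e_{ij}\|x_i-x_j\|^2\Big].\tag{1}$$

The infinitesimal translations and rotations at $p$ form the space $\mathcal T$ of *trivial motions*, and $g(p)\perp\mathcal T$. The *elongation* of edge $ij$ under a displacement $x$ is the component of $x_i-x_j$ along $p_i-p_j$. A framework is infinitesimally rigid if only trivial motions give zero elongation to every edge. It is also minimally rigid if it has $2n-3$ edges.

Suppose a framework is built from one edge by adding vertices, each attached by two linearly independent edges. Then the elongations are coordinates on $\mathbb R^{2n}/\mathcal T$, so the framework is minimally and infinitesimally rigid.

A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue. It necessarily has $V>0$.

**Lemma 1.** *Every solution of $\dot p=-g(p)$ converges to a critical point. The initial points whose solutions converge to strict saddles form a set of measure zero.*

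Solutions are bounded, since $V$ is nonincreasing and the centroid is fixed. The first statement is then Łojasiewicz's theorem [16]. The second is [11, Theorem 4 and Remark 8].

### C. Problem statement

The distributed controller of [7, Section IV] is

$$\dot p_i(t)=-g_i(p(t_h^i)),\qquad t\in[t_h^i,t_{h+1}^i),\qquad t_0^i=0.\tag{2}$$

Write $\delta_i(t)=g_i(p(t_h^i))-g_i(p(t))$. The next event of agent $i$ is the first time at which

$$\|\delta_i\|^2=\sigma^2\|g_i\|^2+\eta_i(t)^2.\tag{3}$$

In the notation of [7], $\sigma^2=\gamma_ia_i(2-a_i)$. Their first event function has $\eta_i\equiv0$, and their modified one has $\eta_i^2=2a_iv_i\exp(-\theta_it)$.

**Problem.** Given a minimally rigid graph, is there a threshold below which (2)–(3) avoids strict saddles from almost every initial position, for every infinitesimally rigid target?

## III. Saddle stabilization: reduced model

The mechanism has three parts. One agent oscillates under its own trigger and acts as a clock. A linear filter turns this oscillation into pulses. The pulses make a second agent sample at times that stabilize an unstable mode.

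### A. A stabilizing sampling schedule

For $\beta,\kappa>0$, consider

$$\dot s=-\beta s(t_l)+r,\qquad \dot r=\kappa s(t_l),\qquad t\in[t_l,t_{l+1}).\tag{4}$$

With continuous updating the system matrix has determinant $-\kappa$, so the origin is a saddle.

**Lemma 2.** *For every $\mu_0>0$ there are $\beta\ge2$ and $\kappa>0$ with $\kappa/\beta\le\mu_0$, and times $0=t_0<\dots<t_{400}=1$ with gaps at most $1/300$, such that every solution of (4) vanishes for $t\ge t_8$.*

*Proof.* First take $\kappa=k$ and $\beta=1-k/2$. A step of length $h$ has transition matrix

$$\Phi(h)=\begin{pmatrix}1-h+kh(h+1)/2&h\\ kh&1\end{pmatrix}.$$

In particular, $\Phi(1)=(1,1)^T(k,1)$ has rank one. Put

$$(v_1,v_2)^T=\Phi(L)(1,1)^T=\big(1+kL(L+1)/2,\;1+kL\big)^T.$$

Since $\operatorname{diag}(k,1)\Phi(L)$ is symmetric,

$$\operatorname{tr}\big(\Phi(L)^3\Phi(1)\big)=k(v_1-L)v_1^2+2kLv_1v_2+v_2^2 .$$

This equals $1$ at $k=0$. At $k=L^{-3/2}$ it is asymptotic to $-\sqrt L/4$ as $L\to\infty$. For large $L$ it therefore vanishes at some $k\in(0,L^{-3/2})$. The matrix $\Phi(L)^3\Phi(1)$ then has zero trace and determinant, so its square is zero.

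Repeat the steps $1,L,L,L$ one hundred times, and divide time by $J=100(3L+1)$. After rescaling $r$, this gives (4) with $\beta=J(1-k/2)$ and $\kappa=J^2k$. Finally, $\kappa/\beta=O(L^{-1/2})$. ∎

We fix these data and put $\mu=\kappa/\beta$. Here $\mu_0<1$ is a small absolute constant, as required in Lemmas 5 and 6.

### B. Generating the schedule by events

Let $\rho=1/\sqrt2$ and $a_*=1/\sqrt8$. Let $a^*(t)$ be the antiperiodic function equal to $a_*(1-2t)$ on $[0,1]$. For $j\ge1$, let $\xi_j^*$ be the antiperiodic solution of $\dot\xi_j=-j\xi_j+a^*(t)$. It satisfies $|\xi_j^*|\le a_*$.

**Lemma 3.** *Every antiperiodic $C^1$ function $W$ is a uniform limit of finite linear combinations of the $\xi_j^*$.*

*Proof.* On $[0,1]$,

$$\dot\xi_j^*=\frac{2a_*}{j}\Big(\frac{2\exp(-jt)}{1+\exp(-j)}-1\Big).$$

These functions span the polynomials in $\exp(-t)$ whose values at $t=0$ and $t=1$ sum to zero. By the Weierstrass theorem, followed by subtraction of a small constant, such polynomials approximate $\dot W$ uniformly. The claim follows because every antiperiodic $f$ satisfies $\sup|f|\le\frac12\sup|\dot f|$. ∎

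Given $c\in\mathbb R^N$, the reduced state is $X=(a,\xi,z,s,r)$ with $\xi\in\mathbb R^N$, and we write $y=z+c^T\xi$. The sampling errors of the two agents are $u,w\in\mathbb R^2$. They are right-continuous, and continuous apart from finitely many resets to zero.

**Definition 1.** A triple $(X,u,w)$ on $[0,T]$, with $T\le2$ and $X$ absolutely continuous, is a *$\nu$-trajectory* if the following hold.

1. Almost everywhere $|\dot z+\frac32y|\le3$, and each of the following equations holds with error at most $\nu$:
$$\dot a=-2(a+u_1),\qquad \dot\xi_j=-j\xi_j+a,$$
$$\dot s=-\beta(s+w_2)+r,\qquad \dot r=\kappa(s+w_2).$$
2. Between resets of $u$, each of $a+u_1$ and $u_2-\rho t$ varies by at most $\nu$. Between resets of $w$, the same holds for $s+w_2$ and for $y+w_1\pm\rho t$, with a fixed choice of sign.
3. The norms of $u$ and $w$ are at most $1+\nu$. Each is at least $1-\nu$ just before it is reset.

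Changing the signs of $X$, $u_1$ and $w$ preserves this definition. For $\Delta>0$, let $\Omega$ be the set of triples with

$$u=0,\quad |a-a_*|\le\Delta^2,\quad \|\xi-\xi^*(0)\|_\infty\le\Delta,\quad |z|\le6,\quad |s|,\,|r|,\,|s+w_2|\le\Delta .$$

**Lemma 4.** *There are $N$, $c$, $\Delta>0$ and $\nu>0$ with the following property. A $\nu$-trajectory that starts in $\Omega$ and has no reset of $u$ in $(0,T)$ satisfies $T<3/2$ and $\|X\|_\infty\le6$. If $u$ is reset at $T$, then $(-X(T),0,-w(T))\in\Omega$.*

*Proof.* Fix a $C^1$ function $\Psi$ supported in $[0,1]$, with values in $[-\frac12,3]$, such that

$$\Psi(\tfrac13)=3,\qquad \Psi(\tfrac23)=-\tfrac12,\qquad \Psi\le0\ \text{ on }[\tfrac23,1].$$

For $\omega$ smaller than every gap in Lemma 2, put $W(t)=\sum_{l=0}^{399}\Psi((t-t_l)/\omega)$. Its restriction to $[0,1]$ has an antiperiodic $C^1$ extension. Lemma 3 therefore gives $N$ and $c$ with $|c^T\xi^*-W|\le0.01$ on $[0,1]$. We choose $\omega$, then $(N,c)$, then $\Delta$, then $\nu\le\Delta^4$.

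*The clock.* Before $u$ is reset,

$$a(t)=a(0)(1-2t)+O(\nu),\qquad u(t)=t\,(2a(0),\rho)+O(\nu).$$

Put $h(a)=(\frac12+4a^2)^{-1/2}$. Then $T\le h(a(0))+O(\nu)$, with equality up to $O(\nu)$ if $u$ is reset at $T$. We have $h(a_*)=1$, and the map $a\mapsto a(1-2h(a))$ has value $-a_*$ and derivative $0$ at $a_*$. Thus $T\le1+O(\Delta^2)$. At a reset,

$$T=1+O(\Delta^2),\qquad |a(T)+a_*|=O(\Delta^4)\le\Delta^2 .$$

*The filter.* Since $a-a^*=O(\Delta^2)$ on $[0,T]$,

$$|\xi_j(t)-\xi_j^*(t)|\le\Delta\exp(-t)+O(\Delta^2).$$

This gives the required bound on $\xi(T)+\xi^*(0)$ at a reset. For small $\Delta$ it also gives $|c^T\xi-W|\le0.02$ on $[0,T]$. Consequently $|z|\le6$ is invariant, and $|\dot z|\le17$.

At a reset of $w$, the quantity $s+w_2$ equals $s$. Gronwall's inequality therefore yields

$$|s|,\ |r|,\ |s+w_2|,\ |\dot s|\le C\Delta,\tag{5}$$

where $C$ depends only on $\beta$ and $\kappa$. Hence $\|X\|_\infty\le6$. For the rest of the proof, assume that $u$ is reset at $T$.

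*The schedule.* Let $I_l=[t_l,t_{l+1}]$, with the last interval ending at $T$. Put $\tilde y=y\pm\rho t$ and $Z_l=z(t_l)\pm\rho t_l$, using the sign in Definition 1. The bound on the gaps gives

$$|\tilde y-Z_l-W|\le0.1\quad\text{on }I_l .$$

Thus $\tilde y$ rises by at least $2.8$ on $[t_l,t_l+\omega/3]$, which forces a reset of $w$.

Let $t'$ be the last reset in $(t_l,t_l+\omega]$. Then $\tilde y(t')\ge Z_l-0.6$. If $t'\ge t_l+2\omega/3$, then $\tilde y(t')\le Z_l+0.1$. Otherwise, the bound $w_1\le1+\nu$ at time $t_l+2\omega/3$ gives $\tilde y(t')\le Z_l+0.6+2\nu$.

On the rest of $I_l$ we have $W=0$. Up to the next reset, it follows that $|w_1|\le0.7+3\nu$ there, while $|w_2|\le0.1$ by (5). So $w$ is not reset again in $I_l$.

*The saddle.* By (5) and the schedule just established, $s+w_2-s(t_l)$ is $O(\Delta)$ on $[t_l,t_l+\omega]$ and $O(\omega\Delta+\nu)$ on the rest of $I_l$. Hence $(s,r)$ solves (4) with a forcing term of $L^1$ norm $O(\omega\Delta+\nu)$. Lemma 2 now gives

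$$|s|,\ |r|,\ |s+w_2|\le C'(\omega\Delta+\nu)\quad\text{at time }T .$$

The constant $C'$ depends only on the data of Lemma 2. Choosing $\omega<1/(2C')$ and $\nu<\Delta/(2C')$ completes the proof. ∎

## IV. Saddle stabilization: formation design

We keep the data of Section III and introduce four more parameters. In the order in which they are chosen, they are a small coupling $\epsilon$, a large integer $M$, a large length $K$ and the small threshold $\sigma$. Constants in $O(\cdot)$ are independent of these four parameters. The symbols $o(\cdot)$ and $O_*(\cdot)$ refer to $\sigma\to0$ with the other three fixed.

### A. Construction of the framework

Let $\mathbf n=(1,1)/\sqrt2$, $\mathbf n'=(1,-1)/\sqrt2$ and $\vartheta=\sqrt\kappa/\beta<1$. Choose an orthonormal pair $\mathbf m,\mathbf m'$ with $\mathbf m^T\mathbf n'=\vartheta$. We use the same symbol for a vertex and its position.

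Begin with an edge between $O_1=K(-1,0)$ and $O_2=K(-1,1)$. An *anchor* is a vertex joined to both $O_1$ and $O_2$. Add an anchor $Q_0=Q_0'$ at the origin. Then add the following vertices, where $1\le j\le N$, together with the anchors listed.

| Vertex | Position | Joined to |
|---|---|---|
| $F_j$ | $K(j,0)$ | anchors at $K(j,\frac12)$ and $F_j-\sqrt{j/2}\,\mathbf e_1$ |
| $Q_j$ | $K(j+b_j,\,j^2)$ | $Q_{j-1}$, $F_j$ |
| $Q_j'$ | $K(j+b_j',\,-j^2)$ | $Q_{j-1}'$, $F_j$ |
| $D$ | $Q_N+\mathbf e_1$ | $Q_N$, anchor at $D+\sqrt{k_1\sigma/2}\,\mathbf e_2$ |
| $P$ | $Q_N'+K\mathbf e_1$ | $Q_N'$, anchor at $P+\sqrt{k_2\sigma/4}\,\mathbf e_2$ |
| $B$ | $F_0-K\mathbf m'$ | anchors at $A=F_0+K\mathbf m'$ and $B+K\mathbf m$ |
| $F_0$ | $S-\sqrt{\beta/2}\,\mathbf n'$ | $A$, $B$ |
| $S$ | $P+\mathbf n/\sqrt2$ | $P$, $F_0$ |

Finally, add $M$ *ballast* anchors at $D+K(1+i/M)\mathbf e_2$, for $1\le i\le M$. The offsets $b,b'$ are chosen below, and $k_1,k_2>0$ are chosen in Lemma 7.

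This defines a graph $\mathcal G$ with $2n-3$ edges and a configuration $p^*$. Every added vertex except $F_0$ is attached by two independent edges. Agent $D$ will be the clock, $F_1,\dots,F_N$ the filter, and $S$ the agent whose samples stabilize the collinear triangle $AF_0B$.

The *ground* consists of $O_1$, $O_2$, $B$ and all anchors. The two edges with length of order $\sqrt\sigma$ are *tiny*. The $N+3$ edges with length independent of $K$ and $\sigma$ are *short*. All other edges are *long*.

Set $\sigma=0$ for the moment, and let $\mathcal T_0$ be the corresponding space of trivial motions. Let $\mathcal W$ be the space of displacements that give zero elongation to every long edge. Then $\mathcal W=\mathcal T_0\oplus\mathcal W_0$, where $\mathcal W_0$ consists of those displacements in $\mathcal W$ that vanish on the ground.

In $\mathcal W_0$, each $F_j$ with $j\ge1$ moves horizontally, by $\zeta_j$ say. The displacement $(X_j,Y_j)$ of $Q_j$ is determined by

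$$b_j(X_j-\zeta_j)+j^2Y_j=0,$$
$$(1+b_j-b_{j-1})(X_j-X_{j-1})+(2j-1)(Y_j-Y_{j-1})=0,$$

with $b_0=X_0=Y_0=0$. To first order in $b$,

$$Y_j=b_j\zeta_j/j^2,\qquad X_N=2\sum_{j<N}Y_j-(2N-1)Y_N .$$

The coefficients of $\zeta$ in $X_N$ thus vanish at $b=0$ and have an invertible derivative there. The same holds for the mirrored chain. By the inverse function theorem, we can choose $b,b'=O(\epsilon)$ so that the horizontal displacements of $Q_N$ and $Q_N'$ are exactly

$$\epsilon\mathbf 1^T\zeta\qquad\text{and}\qquad-\sqrt2\,\epsilon\,c^T\zeta.\tag{6}$$

All displacements in the two chains are then $O(\epsilon\|\zeta\|)$.

We take the desired distances equal to the edge lengths of $p^*$, except that

$$d_{F_0A}^2=d_{F_0B}^2=K^2+\mu/2,\qquad d_{AB}^2=4K^2-\mu/4 .$$

Let $H=\nabla^2V(p^*)$, and let $H_0$ be its limit as $\sigma\to0$. Let $\psi_1$ be the displacement that moves only $D$, by $-\mathbf e_2$. Let $\psi_2$ move only $S$ and $P$, by $\mathbf n$ and $\sqrt2\,\mathbf e_2$ respectively.

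**Lemma 5.** *The desired distances are realized by a minimally and infinitesimally rigid framework $q$. The configuration $p^*$ is a strict saddle with $\ker H=\mathcal T$. Moreover, $\ker H_0=\mathcal T_0\oplus\operatorname{span}\{\psi_1,\psi_2\}$.*

*Proof.* To obtain $q$, move only $B$, $F_0$ and $S$. The vertex $B$ moves by $O(1/K)$. The vertex $F_0$ is placed on the perpendicular bisector of $AB$, at distance $\frac34\sqrt\mu$ from the midpoint.

At $p^*$, the distance $\|P-F_0\|$ exceeds $\sqrt{\beta/2}$ by at most $1/4$. The triangle inequalities for $PSF_0$ therefore hold with margin at least $0.4$. For small $\mu_0$ we can thus place $S$ with two independent edges of the desired lengths. Every vertex of $q$ is now attached by independent edges.

At $p^*$ the only nonzero errors are $e_{F_0A}=e_{F_0B}=-\mu/2$ and $e_{AB}=\mu/4$, and they give $g=0$. Their contribution to (1) is

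$$-\mu\,\|x_{F_0}-(x_A+x_B)/2\|^2 .$$

Put $\zeta_0=\mathbf m^T(x_{F_0}-(x_A+x_B)/2)$. As coordinates on $\mathbb R^{2n}/\mathcal T$, use $\zeta_0$ and the elongations of all edges except $AB$. If $r_1,r_2$ are the elongations of $F_0A$ and $F_0B$, the triangle contributes

$$2K^2\big(r_1^2+r_2^2+4(r_1+r_2)^2\big)-\tfrac\mu4(r_1-r_2)^2-\mu\zeta_0^2 .$$

For large $K$, the part in $(r_1,r_2)$ is positive definite. Every other coordinate contributes a positive square. Hence $H$ has kernel $\mathcal T$ and exactly one negative eigenvalue. Deleting the two tiny-edge terms adds exactly $\psi_1$ and $\psi_2$ to the kernel, both for $\sigma>0$ and in the limit $\sigma=0$. ∎

### B. Behavior of the continuous gradient law

**Lemma 6.** *From almost every point of a neighborhood of $p^*$, the solution of $\dot p=-g(p)$ converges to a configuration with $e=0$.*

*Proof.* We have $\|e(p^*)\|=3\mu/4$. Let $\mathcal C$ be the component of $\{\|e\|<\mu\}$ containing $p^*$. A solution starting in $\mathcal C$ has its limit in $\mathcal C$. By Lemma 1, it suffices to show that every critical point $p\in\mathcal C$ with $e\ne0$ is a strict saddle.

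For $p\in\mathcal C$, apply a rigid motion so that $O_1$ and the direction of $O_1O_2$ agree with those in $q$. Put $x=q-p$, and let $\mathcal G'$ be $\mathcal G$ without $D,P,F_0,S$.

Each added vertex of $\mathcal G'$ is a transversal intersection of two circles, and by continuity it remains on the same branch throughout $\mathcal C$. Long edges differ from their desired lengths by $O(\|e\|/K)$. Following the order of construction, we obtain:

- $x_i=O(\|e\|/K)$ on the ground;
- $\|x_{F_j}\|\le2|e_j|+O(\|e\|/K)$ for $j\ge1$, where $e_j$ is the error on the short edge at $F_j$;
- $x_i=O((\epsilon+1/K)\|e\|)$ on the two chains.

Each $F_j$ with $j\ge1$ has degree four. So, for small $\epsilon$ and large $K$, there is an absolute constant $C$ such that

$$\sum_{ij\in\mathcal G'}\|x_i-x_j\|^2\le C\|e\|^2 .$$

Also, the neighbors of $D,P,F_0$ in $\mathcal G'$ satisfy $\|x_i\|\le\|e\|$.

For small $\sigma$, we have $\|x_v\|\le C\sqrt\mu$ when $v\in\{D,P,F_0\}$. For $D$ and $P$ this follows from their tiny edges. For $F_0$ it follows from the formula for the length of a median of $AF_0B$. By the margin in the proof of Lemma 5, the two edges at $S$ remain independent.

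Now let $p$ be critical with $e\neq0$. Since $g_S=0$, both errors at $S$ vanish. Expanding $d_{ij}^2=\|p_i-p_j+x_i-x_j\|^2$ and using $g(p)=0$ gives

$$\sum e_{ij}\|x_i-x_j\|^2=-\|e\|^2 .$$

For $v\in\{D,P,F_0\}$, let $E_v$ be the sum of the errors on the two edges from $v$ to $\mathcal G'$. The preceding estimates imply

$$\sum_vE_v\|x_v\|^2\le-(1-C'\sqrt\mu)\|e\|^2$$

with $C'$ absolute. For small $\mu_0$, some $E_v$ is therefore negative.

Since $g_v=0$, the two edges from this $v$ to $\mathcal G'$ are linearly dependent. Displace $v$ by a unit vector perpendicular to both, and displace $S$ so that its edges have zero elongation. On this displacement, (1) equals $E_v<0$. ∎

### C. The slow mode

The tiny edges create two small eigenvalues. The eigenvector of the smaller one will set the triggering level of each agent.

**Lemma 7.** *One can choose $k_1,k_2>0$, independently of $\sigma$, so that $H$ has eigenvalues $\lambda=\rho\sigma+o(\sigma)$ and $\lambda'=\rho'\sigma+o(\sigma)$ with $\rho'>\rho$. Its other nonzero eigenvalues stay away from zero. A suitably scaled eigenvector $\phi$ for $\lambda$ converges to a vector $\phi^0$ with $\|\phi^0\|<2$ and*

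$$\phi_i^0=(\psi_1+\epsilon^2\psi_2)_i+M^{-1}\big(\mathbf e_2+O(\epsilon^2+M^{-1})\big).\tag{7}$$

*In particular, every block $\phi_i^0$ is nonzero.*

*Proof.* As a basis of $\mathcal T_0$, take the two unit translations and the rotation about $D$ with angular velocity $1/K$. The ballast contributes to their Gram matrix $M$ times a uniformly positive definite matrix. In this contribution, vertical translation is orthogonal to the other two motions. The remaining vertices contribute $O(1)$.

The inner products of $\psi_1$ with this basis are $(0,-1,0)$. Its projection onto $\mathcal T_0$ thus has blocks $-\mathbf e_2/M+O(M^{-2})$. The projection of $\psi_2$ has blocks $O(1/M)$.

Let $\bar\psi_1,\bar\psi_2$ be the projections onto $\mathcal T_0^\perp$, with Gram matrix $\Gamma$. Then $\phi^0=\bar\psi_1+\epsilon^2\bar\psi_2$ satisfies (7) and $\|\phi^0\|<2$. Furthermore, $\Gamma_{12}=3/(\sqrt2M)+O(M^{-2})>0$. Set

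$$k_1=\rho(\Gamma_{11}+\epsilon^2\Gamma_{12}),\qquad k_2=\rho(\Gamma_{22}+\epsilon^{-2}\Gamma_{12}).$$

Write $H=H'+\sigma H''$, where $\sigma H''$ is the contribution of the tiny edges. The matrix $H'$ tends to $H_0$ and has constant nullity five. Hence the five small eigenvalues of $H$, divided by $\sigma$, converge to those of $H''$ compressed to $\ker H_0$. Eigenvectors belonging to simple limiting eigenvalues also converge.

The compression vanishes on $\mathcal T_0$. In the basis $\bar\psi_1,\bar\psi_2$, its quadratic form is $\operatorname{diag}(k_1,k_2)$. Finally,

$$\operatorname{diag}(k_1,k_2)-\rho\Gamma=\rho\,\Gamma_{12}\begin{pmatrix}\epsilon^2&-1\\-1&\epsilon^{-2}\end{pmatrix}$$

is positive semidefinite, with kernel spanned by $(1,\epsilon^2)^T$. This proves the claims. ∎

## V. Triggering behavior and convergence analysis

### A. Reduction to the model of Section III

Let $\phi'$ be a unit eigenvector for $\lambda'$, and let $\mathcal F$ be the orthogonal complement of $\mathcal T$, $\phi$ and $\phi'$. Then $\mathcal F\to(\ker H_0)^\perp$ as $\sigma\to0$. Along a solution of (2)–(3) with $\alpha>0$, write

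$$g=\alpha\phi+\alpha'\phi'+\sigma\alpha Hx+g_{\mathcal T},\qquad \bar\delta=\frac{\delta}{\sigma\alpha},\tag{8}$$

where $x\in\mathcal F$ and $g_{\mathcal T}\in\mathcal T$.

Let $\zeta_1,\dots,\zeta_N$ be the elongations of the short edges at $F_1,\dots,F_N$. Let $\ell_D,\ell_S,\ell_S'$ be those of $DQ_N$, $SP$ and $SF_0$. Collect these functionals in the linear map $\ell=(\zeta_0,\zeta,\ell_D,\ell_S,\ell_S')$. By (1),

$$H_0=H_L+\ell^T\Lambda\ell,\qquad \Lambda=\operatorname{diag}(-\mu,\,1,\dots,N,\,2,\,1,\,\beta),$$

where $H_L$ is positive semidefinite with kernel $\mathcal W$. As $K\to\infty$, the matrix $H_L/K^2$ converges without changing rank. Thus $H_L\ge c_*K^2I$ on $\mathcal W^\perp$, with $c_*>0$ independent of $K$. Lemma 5 also gives $\ker H_0=\mathcal W\cap\ker\ell$.

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathcal W$ and $\mathcal W_0$. Evaluating $\ell$ at $\Pi x$, define

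$$a=2\ell_D,\qquad \xi=\zeta/\epsilon,\qquad y=\ell_S/\epsilon^2,\qquad z=y-c^T\xi,$$
$$s=\beta\ell_S'/\epsilon^2,\qquad r=-\beta\vartheta(\vartheta\beta\ell_S'+\mu\zeta_0)/\epsilon^2 .\tag{9}$$

Then $X=(a,\xi,z,s,r)$ is an invertible linear function of $\ell\Pi x$. Define also

$$u=(\mathbf e_1^T\bar\delta_D,\,-\mathbf e_2^T\bar\delta_D),\qquad w=\epsilon^{-2}(\mathbf n^T\bar\delta_S,\,\mathbf n'^T\bar\delta_S).$$

**Lemma 8.** *Suppose that $\alpha(0)>0$ and $0\le\eta_i(t)\le\sigma^2\alpha(0)\exp(-\sigma t)$. Consider an initial time interval on which*

$$\alpha\ge\tfrac12\alpha(0)\exp(-\sigma t),\qquad \|p-p^*\|\le\sigma^3,\qquad |\alpha'|\le\sqrt\sigma\,\alpha,$$
$$\|x-\Pi x\|\le1/K,\qquad \|X\|_\infty\le7.\tag{10}$$

*On this interval the following hold.*

1. *The inter-event times of each agent are at least some $\tau>0$ independent of $\sigma$.*
2. *We have $-\sigma<\dot\alpha/\alpha<-\sigma/2$. The third and fourth inequalities in (10) remain strict if they are strict initially.*
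3. *On every subinterval of length at most $2$, the triple $(X,u,w)$ is a $\nu$-trajectory.*

*Proof.* The last two bounds in (10) give $x=O_*(1)$, because $(\ell\Pi,\,I-\Pi)$ has kernel $\ker H_0$. Since $g(p)$ is orthogonal to the trivial motions at $p$, we have $g_{\mathcal T}=O_*(\sigma^3\|g\|)$. Hence $g=\alpha(\phi^0+o(1))$. The trigger (3) therefore gives

$$\|\bar\delta_i\|\le\|\phi_i^0\|+o(1),\tag{11}$$

with equality up to $o(1)$ just before each event of agent $i$.

Next, $\dot g=-H(g+\delta)+O_*(\sigma^3\alpha)$. Taking components in (8) yields

$$\frac{\dot\alpha}{\alpha}=-\lambda+O_*(\sigma^2),\qquad \frac{d}{dt}\frac{\alpha'}{\alpha}=-(\lambda'-\lambda)\frac{\alpha'}{\alpha}+O_*(\sigma^2),\tag{12}$$

$$\dot x=-H_0x-\bar\delta+o(1)\pmod{\ker H_0}.\tag{13}$$

The same equation gives $\dot g/(\sigma\alpha)=-\rho\phi^0+H_0\dot x+o(1)$. Between events of agent $i$, the vector $g_i+\delta_i$ is constant, and so

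$$\frac{d}{dt}\big(\bar\delta_i+(H_0x)_i\big)=\rho\phi_i^0+o(1).\tag{14}$$

By (13) and (14), $\bar\delta_i$ has speed $O_*(1)$. It must travel at least $\|\phi_i^0\|/2>0$ between events. This proves item 1.

The claims about $\alpha$ and $\alpha'$ follow from (12), since $\frac12<\rho<1$ and $\rho'>\rho$. By (13), the vector $x_\perp=x-\Pi x$ satisfies $\dot x_\perp=-H_Lx_\perp+O(1)$. For large $K$, its norm is strictly decreasing when it is near $1/K$. This proves item 2.

For item 3, we first compare $\Pi$ with $\Pi_0$. A unit vector in the range of $\Pi-\Pi_0$ has the form $v-\Pi_0v$ with $v\in\mathcal T_0$. It equals $v$ on the ballast, so every block of $v$ is $O(M^{-1/2})$. Only $O(1)$ vertices lie outside the ground, and it follows that $\ell(\Pi-\Pi_0)=O(M^{-1/2})$. Applying $\ell\Pi$ to (13), we obtain

$$\frac{d}{dt}\ell\Pi x=\ell\hat v+O(M^{-1/2}+K^{-1})+o(1),\qquad \hat v=-\Pi_0(\ell^T\Lambda\ell\Pi x+\bar\delta).\tag{15}$$

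Coordinates on $\mathcal W_0$ are $x_D$, $x_S$, $\zeta_0$, $\zeta$ and the vertical displacement $\pi$ of $P$. The Euclidean metric in these coordinates is the identity, except that its $\zeta$ block is $I+O(\epsilon^2)$. By (6), on $\mathcal W_0$ we have

$$\ell_D=\mathbf e_1^Tx_D-\epsilon\mathbf 1^T\zeta,\qquad \ell_S=\mathbf n^Tx_S-\pi/\sqrt2+\epsilon c^T\zeta,\qquad \ell_S'=\mathbf n'^Tx_S-\vartheta\zeta_0 .$$

By (7) and (11), all blocks of $\bar\delta$ other than those of $D,S,P$ are $O(1/M)$. Up to errors of that size, the coordinates of $\hat v$ satisfy

$$\hat v_D=-2\ell_D\mathbf e_1-\bar\delta_D,\qquad \hat v_S=-\ell_S\mathbf n-\beta\ell_S'\mathbf n'-\bar\delta_S,$$
$$\hat v_\pi=\ell_S/\sqrt2-\mathbf e_2^T\bar\delta_P,\qquad \hat v_{\zeta_0}=\vartheta\beta\ell_S'+\mu\zeta_0,$$
$$(I+O(\epsilon^2))\hat v_\zeta=-\operatorname{diag}(1,\dots,N)\zeta+2\epsilon\ell_D\mathbf 1-\epsilon\ell_Sc+O(\epsilon\|\bar\delta_P\|).$$

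Here $\ell_S=O(\epsilon^2)$ and $\|\bar\delta_P\|\le\sqrt2\,\epsilon^2+O(1/M)$. Substitute (9) into (15), and use $\mu=\beta\vartheta^2$ and $\kappa=\beta^2\vartheta^2$. This gives the four equations in Definition 1, together with

$$\dot z=-\tfrac32y-w_1+\frac{\mathbf e_2^T\bar\delta_P}{\sqrt2\,\epsilon^2}.$$

Each of these five equations holds with error

$$O\big(\epsilon^2+\epsilon^{-2}(M^{-1/2}+K^{-1})\big)+o(1).\tag{16}$$

Up to (16), each of the last two terms in $\dot z$ has magnitude at most $1$.

The vertices $D$ and $S$ have no long edges. Hence

$$(H_0x)_D=a\,\mathbf e_1+O(1/K),\qquad (H_0x)_S=\epsilon^2(y\,\mathbf n+s\,\mathbf n')+O(1/K).$$

Conditions 2 and 3 of Definition 1 now follow from (7), (11) and (14), again with error (16). Choosing $\epsilon$, $M$, $K$ and $\sigma$ in that order makes all these errors smaller than $\nu$. ∎

### B. Convergence to the incorrect shape

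We can now prove the main result.

**Theorem 1.** *There are a graph $\mathcal G$ with $n$ vertices and $2n-3$ edges, and constants $\sigma_0,\tau>0$, with the following property. For every $\sigma\in(0,\sigma_0)$ there exist desired distances realized by an infinitesimally rigid planar framework, a strict saddle $p^*$ of $V$, a nonempty open set $U\subset\mathbb R^{2n}$ and $\eta_0>0$ such that:*

1. *For every $p(0)\in U$ and all continuous offsets with $0\le\eta_i(t)\le\eta_0\exp(-\sigma t)$, the solution of (2)–(3) exists for all time. It converges exponentially to a configuration congruent to $p^*$, and the inter-event times of each agent are at least $\tau$.*
2. *If all offsets are zero, then $\dot V\le-(1-\sigma)\|g\|^2<0$ along these solutions, between events.*
3. *For almost every $p(0)\in U$, the continuous law $\dot p=-g(p)$ converges to a configuration in which all desired distances are attained.*

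*Proof.* Use the formation of Section IV. Its graph depends only on $N$ and $M$, which are fixed before $\sigma$.

The map $\ell$ is onto when restricted to $\mathcal W$, and $\mathcal F$ is complementary to $\ker H_0$ for small $\sigma$. We can therefore choose $x^0\in\mathcal F\cap\mathcal W$ with reduced state $X=(a_*,\xi^*(0),0,0,0)$. At the point

$$p^0=p^*+\alpha_0(\phi/\lambda+\sigma x^0),$$

the gradient is $\alpha_0(\phi+\sigma Hx^0)$ plus terms of second order in $\alpha_0$.

Take $\alpha_0>0$ small. On a sufficiently small ball $U$ about $p^0$, we have $\alpha_0/2<\alpha(0)<2\alpha_0$. All inequalities in (10) and in the definition of $\Omega$ hold strictly there at time $0$, when $u=w=0$. Put $\eta_0=\sigma^2\alpha_0/2$.

Consider the maximal initial interval on which (10) holds. By Lemma 8, events cannot accumulate on it. Apply Lemma 4 between consecutive events of $D$, changing the signs of $X,u_1,w$ after each one. By induction, $\|X\|_\infty\le6$ throughout.

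The first, third and fourth inequalities in (10) stay strict by Lemma 8. Moreover,

$$\|\dot p(t)\|=O(\alpha(t))=O(\alpha_0\exp(-\sigma t/2)).$$

The total displacement is thus $O(\alpha_0/\sigma)$, and the second inequality also stays strict when $\alpha_0$ is small. Hence (10) holds for all time, and $p(t)$ converges exponentially to a critical point.

Since $\ker H=\mathcal T$, the implicit function theorem shows that all critical points sufficiently near $p^*$ are congruent to it. Decreasing $\alpha_0$ if necessary proves item 1.

With zero offsets we have $\|\delta\|\le\sigma\|g\|$, and $g\ne0$ because $\alpha>0$. Item 2 then follows from $\dot V=-g^T(g+\delta)$. Item 3 follows from Lemma 6. ∎

**Remark 1.** Theorem 1 covers the first distributed event function of [7]. It also covers the modified one whenever $\theta_i\ge2\sigma$ and $2a_iv_i\le\eta_0^2$. It does not contradict the local theorems of [7], since $U$ lies near a configuration that is not infinitesimally rigid. It shows that those theorems cannot in general be extended to the region of attraction of the gradient law, even after removing a set of measure zero.

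**Remark 2.** The failure does not require exceptional parameter values. Lemma 8 uses the thresholds only through (11). It uses $V$ only through its invariance under rigid motions and the estimate $\nabla^2V=H+O_*(\sigma^3)$. The conditions imposed on $g(p(0))$ are open. Thus, after shrinking $U$, convergence to a strict saddle persists under sufficiently small changes of the desired distances and of the individual thresholds.

**Remark 3.** The mechanism relies on asynchrony. If all agents update together, a step of length $h$ in the linearized system sends $g$ to $(I-hH)g$. Any nonzero component along the negative eigenvector then grows, whatever the event times are.

## VI. Conclusions

We have shown that distributed event triggering can make an unstable incorrect formation attract an open set of initial positions, although the gradient law succeeds almost everywhere on that set. On one fixed graph in the plane, this occurs for every sufficiently small common threshold, with a target depending on the threshold. Strict Lyapunov descent, positive inter-event times and small relative sampling errors therefore do not imply saddle avoidance.

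The construction is an existence proof. We have not estimated the number of agents or the size of the attracted set. It remains open whether small formations behave in the same way, and whether each fixed target admits a threshold below which strict saddles are avoided.
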